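# A Gaussian transfer principle for model selection in regularized regression and smooth loss-based learning problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The criteria of Zhang and Nguyen (2024) consistently select the optimal index of a nested family of models, such as the optimal Lasso radius, in fixed dimension. We ask how accurately this index can be selected in finite samples and growing dimension.

We first show that, in every dimension, any square-integrable statistic in a Gaussian location model can be matched in expectation, with no larger variance, using a Poisson number of non-Gaussian observations. Only a known bound on their second moment matrix is needed.

We then extend this comparison to risk minimizers $\beta^*$. We assume that the gradient and Hessian of the loss have bounded second moments, and that the risk is strongly convex with $s+1$ bounded derivatives on a known ball. We also assume that the sandwich covariance has a known nondegenerate bound $\Sigma$, and that $d\le n^\alpha$ with $s(1-\alpha)>1$. For large $n$, every bounded selection rule based on one observation from $N(\beta^*,\Sigma/\{(1-\varepsilon)n\})$ then has a counterpart based on the $n$ data points. Up to a stretched exponential remainder, the mean squared error grows by at most a factor $1+\varepsilon$, and the probability of a wrong choice from a finite list by at most a factor 8. The index may be an arbitrarily irregular function of $\beta^*$.

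For linear regression we prove a matching converse. We also show that the transfer can fail when $s(1-\alpha)<1$. Under the same assumptions, the optimal Lasso radius is estimable with mean squared error of order $d^2/(n\log d)$, which is the minimax rate in linear regression.

**Keywords**: Model selection; generalized linear models; functional estimation; heavy tails; minimax risk; comparison of experiments

## 1 Introduction

Information criteria, beginning with Akaike (1974) and Schwarz (1978), were first justified within likelihood models. Sin and White (1996) and Nguyen (2023) proved their consistency for general losses, the latter in a framework called PanIC that needs little more than second moments. Zhang and Nguyen (2024) extended PanIC to a continuum of nested models. For the Lasso, their target is the $l_1$ norm of the risk minimizer. Their theory is asymptotic and keeps the dimension fixed. They leave open both the finite sample behavior of the selected index and the calibration of the penalty.

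Behind these questions is a more basic one: under weak moment conditions, how well can the optimal index be selected by any method? When the risk has a unique minimizer $\beta^*$, the index is a function $g(\beta^*)$. Because the model family is general, $g$ need not be smooth or even continuous. Such problems are well studied when one observes $\beta^*$ plus Gaussian noise. The best rules can depend on the exact form of the Gaussian density, as the Hermite polynomial estimator of the $l_1$ norm does (Cai and Low, 2011).

Normal approximation does not carry these rules over. It is not uniform under second moment conditions, even in dimension one. For example, a variable equal to $\pm\sqrt n$ with probability $1/(2n)$ each, and to zero otherwise, has unit variance, yet its sample mean vanishes with probability at least $(1-1/n)^n$. Moreover, the bias of the empirical risk minimizer can exceed $n^{-1/2}$ once $d$ exceeds $\sqrt n$ (Portnoy, 1988; Lin et al., 2024). We show that the Gaussian guarantees can nevertheless be attained.

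Our contributions are the following.

1. We compare an arbitrary Poissonized sample with the Gaussian location model, for squared error, given a bound on the second moment matrix (Theorem 1). The comparison has constant one and holds in every dimension and for every square-integrable statistic.
2. We extend it to smooth, strongly convex learning problems with $d\le n^\alpha$, under conditions D1–D3 below (Theorem 2 and Corollary 1). These include misspecified linear, logistic, Poisson and Gamma regressions under suitable moment conditions.
3. We prove a converse for linear regression (Theorem 3). We also show that our relation between smoothness and dimension is sharp, apart from its boundary case (Proposition 2).

The closest earlier work concerns smooth functionals. The threshold $s=1/(1-\alpha)$ is familiar from the Gaussian theory of Ibragimov et al. (1986) and Koltchinskii and Zhilova (2021). Koltchinskii (2022) and Koltchinskii and Li (2023) go beyond Gaussian models. Zhou et al. (2021) also treat certain nonsmooth functionals of a mean, and Catoni (2012) attains Gaussian deviation bounds for a scalar mean with finite variance. Kong and Valiant (2018), Chen et al. (2024) and the preprint arXiv:2612.26386 study particular regression functionals with $d$ of order $n$, a range that Theorem 2 does not reach. Our results differ in that the functional is arbitrary. The classical tool for arbitrary functionals is the comparison of experiments (Le Cam, 1986; Brown and Low, 1996), which works in total variation and uses much more knowledge of the distribution.

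Several of our ideas are borrowed:

- Theorem 1 is a statistical use of second quantization between the Gaussian and Poisson chaos expansions (Janson, 1997; Last and Penrose, 2011). Kunisky (2021) gives related comparisons among exponential families.
- Poissonization is standard in functional estimation (Wu and Yang, 2016).
- Signed kernels appear in the reductions of Lou et al. (2024, 2025), who convert them into Markov kernels. We keep the signs.
- Cancelling real Gaussian noise with imaginary noise goes back to Stefanski (1989). Our Lemma 2 combines the isometry of Bargmann (1961) with a complex version of the diffusion comparison of Hajek (1985).

Section 2 gives the setting, the results and the estimator. Section 3 works out examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Method

Section 2.1 states the selection problem, and Section 2.2 verifies our conditions for regression. The main results are in Section 2.3, and the estimator is constructed in Section 2.4.

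Throughout, $\|\cdot\|$ is the Euclidean norm of a real or complex vector, or the operator norm of a matrix or multilinear form. We write $\mathbb B_a=\{\beta\in\mathbb R^d:\|\beta\|\le a\}$, and $\preceq$ for the semidefinite order. All functions are measurable, and estimators may be randomized.

### 2.1 The selection problem

Let $X_1,\dots,X_n$ be independent copies of $X$. Let $\ell(x;\beta)$ be a known loss, with risk $r(\beta)=\mathbb E\{\ell(X;\beta)-\ell(X;0)\}$. The candidate models have compact parameter sets $\mathbb T_k\subset\mathbb B_2$. They form either a finite list or a continuous nested family indexed by $k\in[a,b]$. As in Zhang and Nguyen (2024), the target is

$$k^*=\min\,\operatorname*{arg\,min}_k\ \min_{\beta\in\mathbb T_k}r(\beta).$$

Fix $L\ge1$ and an integer $s\ge2$. We use the following conditions.

- **D1:** The function $\ell(x;\cdot)$ is twice continuously differentiable on a neighborhood of $\mathbb B_2$. For $\beta\in\mathbb B_2$ and unit vectors $u,u'$,
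$$\mathbb E\{u^\top\nabla\ell(X;\beta)\}^2\le L,\qquad \mathbb E\{u^\top\nabla^2\ell(X;\beta)u'\}^2\le L.$$
- **D2:** On $\mathbb B_2$, the risk is $s+1$ times continuously differentiable, its derivatives of orders $2,\dots,s+1$ have norm at most $L$, and $\nabla^2r\succeq I/L$. Its minimizer $\beta^*$ lies in $\mathbb B_1$.
- **D3:** A known matrix $\Sigma\succeq I/L$ satisfies $H^{-1}VH^{-1}\preceq\Sigma$, where $H=\nabla^2r(\beta^*)$ and $V=\mathbb E\nabla\ell(X;\beta^*)\nabla\ell(X;\beta^*)^\top$.

By Fubini's theorem and uniform integrability, D1 gives $\nabla r=\mathbb E\nabla\ell$ and $\nabla^2r=\mathbb E\nabla^2\ell$. Conditions D1 and D2 imply D3 with $\Sigma=L^3I$, so D3 matters only for sharp constants.

We assume that some candidate model contains $\beta^*$. Then

$$k^*=g(\beta^*),\qquad g(\beta)=\min\{k:\beta\in\mathbb T_k\}.$$

The *Gaussian problem* with sample size $m$ is to select $g(\beta^*)$ from one observation

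$$S_m\sim N(\beta^*,\Sigma/m).$$

### 2.2 Regression problems

In regression the observation is a pair $(X,Y)$ and the loss is $\phi(\beta^\top X,Y)$. Table 1 lists $\phi$, up to positive factors and terms free of $\beta$. An intercept can be included as a constant coordinate of $X$. No model is assumed to be correctly specified.

**Table 1.** Regression losses.

| Regression | $\phi(t,y)$ | Response |
|---|---|---|
| Linear | $(y-t)^2/2$ | $y\in\mathbb R$ |
| Logistic | $\log(1+e^t)-yt$ | $y\in\{0,1\}$ |
| Poisson | $e^t-yt$ | $y\ge0$ |
| Gamma | $t+ye^{-t}$ | $y>0$ |

**Proposition 1.** *Suppose that the risk has a minimizer in $\mathbb B_1$ and that $\mathbb E(u^\top X)^2\ge1/L_0$ for all unit vectors $u$. For Gamma regression, replace the latter condition by $\mathbb E\{Y(u^\top X)^2\}\ge1/L_0$. Suppose also that, for all unit vectors $u$:*

1. *Linear regression: $\mathbb E(u^\top X)^4\le L_0$ and $\mathbb EY^4\le L_0$.*
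2. *Logistic regression: $\mathbb E|u^\top X|^{\max(4,s+1)}\le L_0$.*
3. *Poisson and Gamma regressions: $\mathbb E\exp\{(u^\top X)^2/L_0\}\le2$ and $\mathbb EY^4\le L_0$.*

*Then D1 and D2 hold with $L$ depending only on $L_0$ and $s$.*

Cases 1 and 3 are the moment conditions of Zhang and Nguyen (2024, Proposition 1), made uniform over directions. They allow every $s$.

### 2.3 Transfer and consistency

Let $\Gamma$ be positive definite, let $m>0$, and let $\varphi$ be the density of $N(0,\Gamma/m)$. For $z_1,\dots,z_N\in\mathbb R^d$, define

$$\omega_{\Gamma,m}(y;z_1,\dots,z_N)=\Big\{\prod_{i=1}^N\big(1-m^{-1}z_i^\top\nabla\big)\Big\}\varphi(y).\tag{1}$$

This function is a polynomial multiple of $\varphi$. It integrates to one, but it may take negative values.

**Theorem 1.** *Let $Z_1,Z_2,\dots$ be i.i.d. in $\mathbb R^d$, with mean $\theta$ and $\mathbb EZ_1Z_1^\top\preceq\Gamma$. Let $N\sim\mathrm{Poisson}(m)$ be independent of them, and let $S\sim N(\theta,\Gamma/m)$. For any $T:\mathbb R^d\to\mathbb R^q$ with $\mathbb E\|T(S)\|^2<\infty$, the integral*

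$$\hat T=\int T(y)\,\omega_{\Gamma,m}(y;Z_1,\dots,Z_N)\,dy$$

*converges absolutely, and*

$$\mathbb E\hat T=\mathbb ET(S),\qquad \mathbb E\|\hat T-\tau\|^2\le\mathbb E\|T(S)-\tau\|^2\quad\text{for all }\tau\in\mathbb R^q.$$

*Remark*:

i) Suppose that the sample size $n$ is fixed and that $\tau$ lies in a known compact convex set of diameter $D$. Take $m=(1-\varepsilon)n$, project $\hat T$ onto that set, and return a fixed point of the set if $N>n$. The risk bound increases by at most $D^2e^{-\varepsilon^2n/2}$.

ii) The bound $\Gamma$ concerns the uncentered second moment. In linear regression with $H=\mathbb EXX^\top$ known, the theorem applies to $Z=H^{-1}XY$, whose mean is $\beta^*$. It then places no restriction on $d$.

For a general loss, $\beta^*$ is a nonlinear function of the distribution. The next theorem is our main result.

**Theorem 2.** *Fix $L\ge1$, $\varepsilon,\alpha\in(0,1)$ and an integer $s$ with $s(1-\alpha)>1$. There are $\gamma>0$ and $n_0$, depending only on these constants, for which the following holds.*

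*Let $n\ge n_0$ and $d\le n^\alpha$. Let $\mathcal C\subset\mathbb R^q$ be compact and convex with diameter $D$, and let $T:\mathbb R^d\to\mathcal C$ be arbitrary. Then there is a $\mathcal C$-valued estimator $\hat T_n$ such that, for every distribution satisfying D1–D3 and every $\tau\in\mathcal C$,*

$$\mathbb E\|\hat T_n-\tau\|^2\le(1+\varepsilon)\,\mathbb E\|T(S_{(1-\varepsilon)n})-\tau\|^2+D^2e^{-n^\gamma}.\tag{2}$$

The comparison holds separately at each $\beta^*$. Hence a Gaussian rule that adapts to unknown structure, such as sparsity, keeps its adaptive risk bound.

**Corollary 1.** *Under the assumptions of Theorem 2, let $K=K(S_{(1-\varepsilon)n})$ be any selector in the Gaussian problem. Each of the following bounds is attained by a selector $\hat K_n$ based on the sample, for all distributions satisfying D1–D3.*

1. *For a finite list of models, of any length,*
$$\mathbb P(\hat K_n\ne k^*)\le8\,\mathbb P(K\ne k^*)+4e^{-n^\gamma}.$$
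2. *For models indexed by $[a,b]$,*
$$\mathbb E(\hat K_n-k^*)^2\le(1+\varepsilon)\mathbb E(K-k^*)^2+(b-a)^2e^{-n^\gamma}.$$
3. *For models indexed by $[a,b]$ and a given $\rho>0$,*
$$\mathbb P(|\hat K_n-k^*|>3\rho)\le24\,\mathbb P(|K-k^*|>\rho)+2\{1+(b-a)/\rho\}e^{-n^\gamma}.$$

In linear regression the comparison can be reversed. Let $\Theta\subset\mathbb B_1$ be nonempty, and let $g:\Theta\to\mathcal C$ be any function. Fix $L\ge28$ and $\Sigma=I$. Define

$$\mathcal M_n=\inf_{\hat T_n}\sup\ \mathbb E\|\hat T_n-g(\beta^*)\|^2,\qquad \mathcal G_m=\inf_T\sup_{\beta^*\in\Theta}\mathbb E\|T(S_m)-g(\beta^*)\|^2.$$

The first supremum is over all laws of $(X,Y)$ that satisfy D1–D3 for the squared loss and have $\beta^*\in\Theta$.

**Theorem 3.** *For $\varepsilon,\alpha\in(0,1)$, there are $\gamma>0$ and $n_0$, depending only on $\varepsilon,\alpha,L$, such that for $n\ge n_0$, $d\le n^\alpha$ and every $\Theta$ and $g$,*

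$$\mathcal G_{(1+\varepsilon)n}-D^2e^{-n^\gamma}\ \le\ \mathcal M_n\ \le\ (1+\varepsilon)\,\mathcal G_{(1-\varepsilon)n}+D^2e^{-n^\gamma}.$$

If the models in a finite list are coded by standard basis vectors, the minimax squared error and the minimax error probability agree within a factor of two. Uniformly consistent selection over this regression class is therefore possible exactly when it is possible in the Gaussian problem, up to factors $1\pm\varepsilon$ in the sample size.

The relation between $s$ and $\alpha$ in Theorem 2 cannot be relaxed beyond its boundary case.

**Proposition 2.** *Let $s\ge2$ be an integer, let $\alpha\in(0,1)$ satisfy $s(1-\alpha)<1$, and put $d=\lfloor n^\alpha\rfloor$. For large $n$, there are a loss, two nested models and a finite family of distributions satisfying D1–D3 with $L=17$ and $\Sigma=I$, such that:*

1. *a selector based on $S_{n/2}$ has maximal error probability $o(1)$;*
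2. *every selector based on $X_1,\dots,X_n$ has maximal error probability at least $1/2-o(1)$.*

### 2.4 Computation

The construction uses three lemmas. The first applies Theorem 1 repeatedly.

A *query scheme* consists of fixed pairs $(\Gamma_j,m_j)$ and vector-valued functions $h_j(x;y_{<j})$, for $j=1,\dots,J$, where $y_{<j}=(y_1,\dots,y_{j-1})$. It is *valid* if

$$\mathbb E\,h_j(X;y_{<j})h_j(X;y_{<j})^\top\preceq\Gamma_j\qquad\text{for every }j\text{ and every }y_{<j}.$$

Its *Gaussian transcript* $(Y_1,\dots,Y_J)$ is defined by the conditional laws

$$Y_j\mid Y_{<j}=y_{<j}\ \sim\ N\big(\mathbb Eh_j(X;y_{<j}),\ \Gamma_j/m_j\big).$$

Take independent batches $(X_{j,i})_{i\le N_j}$ of observations, with $N_j\sim\mathrm{Poisson}(m_j)$. For a bounded function $f$, put $f_J=f$ and

$$f_{j-1}(y_{<j})=\int f_j(y_{<j},y_j)\ \omega_{\Gamma_j,m_j}\big(y_j;\{h_j(X_{j,i};y_{<j})\}_{i\le N_j}\big)\,dy_j.\tag{3}$$

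An integral that does not converge absolutely is set to zero. The result $f_0$ depends only on the data.

**Lemma 1.** *For a valid scheme, $\mathbb E\|f_0-\tau\|^2\le\mathbb E\|f(Y_1,\dots,Y_J)-\tau\|^2$ for all $\tau$.*

We may therefore design the estimator as if gradients of the risk were observed with exactly Gaussian errors. Newton iterations would distort these errors. The second lemma controls the distortion when the errors are complex and the iteration is nearly holomorphic.

For bounded $T:\mathbb R^d\to\mathbb R^q$ and $v>0$, let $F$ be the entire extension to $\mathbb C^d$ of

$$F(\theta)=\mathbb E\,T(\theta+\sqrt{3v}\,G),\qquad G\sim N(0,I).\tag{4}$$

A standard complex Gaussian vector has independent real and imaginary parts, each with law $N(0,I/2)$. Complex Brownian motion is normalized to have this law at time one.

**Lemma 2.** *Let $W:\mathbb C^p\to\mathbb C^d$ be a holomorphic polynomial map with $W(0)=\theta\in\mathbb R^d$. Suppose that its Jacobian satisfies $\|W'\|^2\le v$ on a bounded open set $\mathcal O\ni0$. Let $B$ be a complex Brownian motion, and let $\mathcal E$ be the event that $B$ stays in $\mathcal O$ during $[0,1]$. If a random vector $Z$ satisfies $\|Z-W(B_1)\|\le\Delta$ on $\mathcal E$, then*

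$$\mathbb E\{\|F(Z)\|^2\mathbf 1_{\mathcal E}\}\le e^{\Delta^2/v}\,\mathbb E\|T(\theta+\sqrt{3v}\,G)\|^2.$$

Now take the constants of Theorem 2. Choose $\eta>0$ with $s(1-\alpha-2\eta)>1$, and set

$$\delta=\varepsilon/10,\qquad v=\frac{\delta}{Ln},\qquad R=n^{\eta-(1-\alpha)/2}.$$

Then

$$R\to0,\qquad nR^{2s}\to0,\qquad nR^2\ge d\,n^{2\eta}.\tag{5}$$

From here on, $C$ and $c$ denote positive constants depending only on $L,\varepsilon,\alpha,s$. The third lemma supplies a starting point and an approximate inverse Hessian.

**Lemma 3.** *Assume D1, D2 and $d\le n^\alpha$. For large $n$, one can compute $\tilde\beta$ and $A$ from $2\lfloor\delta n\rfloor$ observations so that, with probability at least $1-e^{-n^{\eta/2}}$,*

$$\|\tilde\beta-\beta^*\|\le R,\qquad\|A-H^{-1}\|\le CR.\tag{6}$$

The loss need not be analytic, so we extend its gradient to complex arguments by interpolation. Let $c_0,\dots,c_{s-1}$ be the Lagrange weights for which $\sum_lc_lp(l)=p(\mathrm i)$ for all polynomials $p$ of degree at most $s-1$. Define

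$$\psi(x;z)=\sum_{l=0}^{s-1}c_l\,\nabla\ell(x;\operatorname{Re}z+l\operatorname{Im}z).$$

Complex queries are regarded as vectors in $\mathbb R^{2d}$. The constant $C_0=C_0(L,s)$ below is fixed in Step 1 of the proof of Theorem 2.

**Algorithm 1** (Transferring a Gaussian rule $T$)

1. Compute $\tilde\beta$ and $A$ as in Lemma 3. Let $\Pi$ be the projection onto $\{z\in\mathbb C^d:\|z-\tilde\beta\|\le2R\}$.
2. From the remaining data, take disjoint batches of independent Poisson sizes, with means $m_1=\dots=m_s=\delta n/s$ and $m_{s+1}=(1-4\delta)n$.
3. Put $z_0=\tilde\beta$ and $z_j=\Pi(z_{j-1}-y_j)$ for $1\le j<s$. Define the scheme
$$\begin{aligned}
h_j&=A\psi(\cdot;z_{j-1}),&\Gamma_j&=C_0I\qquad(1\le j<s),\\
h_s&=A\{\psi(\cdot;z_{s-1})-\nabla\ell(\cdot;\tilde\beta)\},&\Gamma_s&=C_0R^2I,\\
h_{s+1}&=A\nabla\ell(\cdot;\tilde\beta),&\Gamma_{s+1}&=m_{s+1}\Big\{\frac{\Sigma}{(1-\varepsilon)n}-3vI\Big\}.
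\end{aligned}$$
4. Let $f(y_1,\dots,y_{s+1})$ be the projection of $\operatorname{Re}F(z_{s-1}-y_s-y_{s+1})$ onto $\mathcal C$.
5. Compute $f_0$ by (3), and return its projection onto $\mathcal C$.

If $\|\tilde\beta\|>3/2$, or if the batches require more data than remain, return a fixed point of $\mathcal C$ instead.

The algorithm is explicit, but it involves high-dimensional integrals. We make no claim about its running time.

## 3 Examples and Discussion

### 3.1 The optimal radius

Let $\mathbb T_k=\{\beta\in\mathbb B_2:g(\beta)\le k\}$ for $k\in[0,\sqrt d]$. We take $g(\beta)=\|\beta\|_1$ for the Lasso and $g(\beta)=\|\beta\|$ for Ridge regression. For the Elastic-net, $g$ is a fixed convex combination of $\|\beta\|_1$ and $\|\beta\|^2$.

**Corollary 2.** *Assume D1 and D2, with $s(1-\alpha)>1$ and $2\le d\le n^\alpha$. For large $n$, there are selectors with*

$$\mathbb E(\hat K_n-k^*)^2\le\begin{cases}C\,\dfrac{d^2}{n\log d}&\text{for the Lasso and the Elastic-net},\\[2ex] C\,\dfrac{\sqrt d}{n}&\text{for Ridge regression}.\end{cases}$$

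*For the linear regression class of Theorem 3, with $\Theta=\mathbb B_1$ and $d$ large, the Lasso rate is minimax.*

The gain of $\log d$ over the plug-in rate is the one found by Cai and Low (2011) for independent Gaussian coordinates. Corollary 2 obtains it with unknown design, dependent coordinates, misspecification and heavy-tailed responses.

### 3.2 Variable selection

Let the models be the $2^d$ coordinate subspaces, intersected with $\mathbb B_2$ and listed by increasing dimension. Then $k^*$ identifies the support of $\beta^*$. Assume the conditions of Theorem 2 with $\Sigma=\sigma^2I$ and $d\to\infty$. Suppose that $\beta^*$ has at most $s_0$ nonzero coordinates, each of magnitude at least

$$(1+\varepsilon)\,\sigma\big(\sqrt{2\log d}+\sqrt{2\log s_0}\big)/\sqrt n.$$

Put $m=(1-\varepsilon/2)n$ and threshold $S_m$ at $\sigma\sqrt{2\log d/m}$. A union bound gives error probability at most $(\pi\log d)^{-1/2}+d^{-\varepsilon^2/16}$. Corollary 1 then yields consistent support recovery from the sample. This attains the Gaussian threshold of Butucea et al. (2018), including its constant.

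### 3.3 Calibration

Zhang and Nguyen (2024) observed that a good penalty constant varies from problem to problem. Corollary 1 gives a way to calibrate without modelling the distribution. One runs a penalized criterion on $S_m$ and chooses its constant in that fully specified model, given $\Sigma$. The transferred selector inherits the resulting error bounds over the whole class D1–D3. It is a different statistic from the penalized empirical risk minimizer, for which we claim no such guarantee.

## 4 Conclusion

For smooth, strongly convex risks with $d\le n^\alpha$ and $s(1-\alpha)>1$, second moments of the gradient and Hessian of the loss suffice to match any bounded Gaussian selection rule, in the sense of Corollary 1. In linear regression, the two minimax problems agree up to factors $1\pm\varepsilon$ and a stretched exponential remainder.

Three questions remain open. The first is whether a comparable result holds without strong convexity, which the consistency theory of PanIC does not require. The second is which Gaussian rules can be transferred in polynomial time. The third is what happens at the boundary $s(1-\alpha)=1$.

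## Appendix A. Proofs

### A.1 Proof of Theorem 1

Write $\omega$ for the kernel (1), $\mathcal Kf=\int f\omega$, and $\mu$ for the law of $S$. For each fixed sample, $\omega(y)/\varphi(y-\theta)$ is a polynomial times the exponential of an affine function, so it belongs to $L^2(\mu)$. By the Cauchy–Schwarz inequality, $\mathcal Kf$ converges absolutely and is continuous in $f\in L^2(\mu)$.

Since $\mathcal K1=1$, it suffices to prove, for scalar $f\in L^2(\mu)$, that

$$\mathbb E\mathcal Kf=\mathbb Ef(S),\qquad\mathbb E|\mathcal Kf|^2\le\mathbb E|f(S)|^2.\tag{7}$$

Let $e_t(y)=\exp(\mathrm it^\top y)$. Integration by parts gives

$$\mathcal Ke_t=\exp\Big(-\frac{t^\top\Gamma t}{2m}\Big)\prod_{i=1}^N\Big(1+\frac{\mathrm it^\top Z_i}{m}\Big).$$

For an integrable complex function $a$, we have $\mathbb E\prod_{i\le N}a(Z_i)=\exp[m\{\mathbb Ea(Z_1)-1\}]$. Put $M=\mathbb EZ_1Z_1^\top$ and $b(t)=\exp\{\mathrm it^\top\theta-t^\top\Gamma t/(2m)\}$. Then $\mathbb E\mathcal Ke_t=b(t)=\mathbb Ee_t(S)$, and

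$$\mathbb E\big(\mathcal Ke_t\,\overline{\mathcal Ke_u}\big)=b(t)\overline{b(u)}\,e^{t^\top Mu/m},\qquad \mathbb E\big\{e_t(S)\overline{e_u(S)}\big\}=b(t)\overline{b(u)}\,e^{t^\top\Gamma u/m}.$$

The second expression minus the first equals

$$b(t)\overline{b(u)}\ e^{t^\top Mu/m}\,\big\{e^{t^\top(\Gamma-M)u/m}-1\big\}.$$

Both $M$ and $\Gamma-M$ are positive semidefinite. Expanding the exponentials and applying the Schur product theorem shows that this difference is a positive semidefinite kernel in $(t,u)$. Hence (7) holds for finite linear combinations of the $e_t$.

These combinations are dense in $L^2(\mu)$, by uniqueness of the Fourier transform. Let such combinations $f_j$ converge to $f$. Then $\mathcal Kf_j\to\mathcal Kf$ for every sample, and Fatou's lemma gives the inequality in (7). Applying that inequality to $f-f_j$ shows that the means converge, which gives the equality. ∎

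### A.2 Proof of Lemma 1

We prove by backward induction that, for every $y_{\le j}$,

$$\mathbb E\|f_j(y_{\le j})-\tau\|^2\le\mathbb E\big\{\|f(Y_1,\dots,Y_J)-\tau\|^2\mid Y_{\le j}=y_{\le j}\big\}.\tag{8}$$

The case $j=J$ is immediate. Assume (8) for $j$. Fix $y_{<j}$, and let $\mu$ be the conditional law of $Y_j$.

Integrating (8) against $\mu$ shows that $f_j(y_{<j},\cdot)\in L^2(\mu)$ almost surely. This function depends only on the batches after the $j$-th. Conditionally on them, Theorem 1 applies to the $j$-th batch, because the scheme is valid. Thus

$$\mathbb E\|f_{j-1}(y_{<j})-\tau\|^2\le\int\mathbb E\|f_j(y_{<j},y_j)-\tau\|^2\,\mu(dy_j),$$

and (8) follows for $j-1$. The case $j=0$ is the lemma. ∎

### A.3 Proof of Lemma 2

The Gaussian integral (4) gives $\|F(w)\|^2\le\sup\|T\|^2\exp\{\|\operatorname{Im}w\|^2/(3v)\}$. For a standard complex Gaussian vector $\xi$, the function

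$$U_t(w)=\mathbb E\|F(w+\sqrt t\,\xi)\|^2$$

is therefore finite and smooth in $(t,w)$ for $0<t<3v$. The monomials $\xi^\nu$, indexed by multi-indices $\nu$, are orthogonal with $\mathbb E|\xi^\nu|^2=\nu!$. Hence

$$U_t(w)=\sum_\nu\frac{t^{|\nu|}}{\nu!}\|\partial^\nu F(w)\|^2.\tag{9}$$

First, the Cauchy–Schwarz inequality, applied to the Taylor series of $F$ at $w$, gives

$$\|F(z)\|^2\le e^{\|z-w\|^2/v}\,U_v(w).\tag{10}$$

Second, $(3v)^{|\nu|/2}\partial^\nu F(\theta)/\sqrt{\nu!}$ are the coefficients of $T(\theta+\sqrt{3v}\,\cdot)$ in the orthonormal Hermite basis. By (9) and Bessel's inequality,

$$U_{2v}(\theta)\le\mathbb E\|T(\theta+\sqrt{3v}\,G)\|^2.\tag{11}$$

Third, let $\mathcal L_{jk}=\partial^2U_t/\partial w_j\partial\bar w_k$. This matrix is the expected Gram matrix of the vectors $\partial_jF(w+\sqrt t\,\xi)$, so it is positive semidefinite. The heat equation reads $\partial_tU_t=\operatorname{tr}\mathcal L$. Since $W$ is holomorphic, Itô's formula shows that the process $U_{v(2-u)}(W(B_u))$, $0\le u\le1$, has drift

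$$-v\operatorname{tr}\mathcal L+\sum_{j,k}\mathcal L_{jk}\,(W'W'^*)_{jk}.$$

The drift is nonpositive while $B_u\in\mathcal O$, because $W'W'^*\preceq vI$ there. Stopped on leaving $\mathcal O$, the process is a bounded nonnegative supermartingale. Therefore

$$\mathbb E\{U_v(W(B_1))\mathbf 1_{\mathcal E}\}\le U_{2v}(\theta).\tag{12}$$

Apply (10) with $z=Z$ and $w=W(B_1)$, and then (12) and (11). ∎

### A.4 Proof of Lemma 3

We use stochastic gradient descent and the median device of Nemirovsky and Yudin (1983). Start at $\beta_1=0$. Let $\beta_{t+1}$ be the projection of $\beta_t-(L/t)\nabla\ell(X_t;\beta_t)$ onto $\mathbb B_2$. Writing $a_t=\mathbb E\|\beta_t-\beta^*\|^2$, conditions D1 and D2 give

$$a_{t+1}\le(1-2/t)\,a_t+L^3d/t^2.$$

By induction, $a_{t+1}\le L^3d/t$.

Divide the first $\lfloor\delta n\rfloor$ observations equally among $\lceil n^\eta\rceil$ runs, discarding any remainder. By (5), each output has mean squared error at most $CR^2n^{-\eta}$. For large $n$, it is thus within $R/3$ of $\beta^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs are this close, except with probability $e^{-n^\eta/8}$.

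Let $\tilde\beta$ be an output that is within $2R/3$ of more than half of the outputs, or zero if none exists. On the event above, such an output exists and $\|\tilde\beta-\beta^*\|\le R$.

For the Hessian we use Minsker (2018, Theorem 3.1). Given $n'$ i.i.d. symmetric $d\times d$ matrices $J_i$ and a known bound $\|\mathbb EJ_1^2\|\le\sigma_J^2$, it provides for each $x>0$ an estimator $\hat H$ with

$$\mathbb P(\|\hat H-\mathbb EJ_1\|\ge x)\le2d\exp\{-n'x^2/(2\sigma_J^2)\}.$$

Condition on $\tilde\beta$ and take $J_i=\nabla^2\ell(X_i;\tilde\beta)$ over the next $\lfloor\delta n\rfloor$ observations. For a unit vector $u$ and the standard basis $(e_j)$, D1 gives

$$u^\top\mathbb EJ_1^2u=\sum_j\mathbb E(e_j^\top J_1u)^2\le Ld.$$

With $x=R$, the failure probability is at most $2d\exp(-cn^{2\eta})$, by (5).

Finally, $\|\nabla^2r(\tilde\beta)-H\|\le LR$ by D2. Let $A=\hat H^{-1}$, or $A=I$ if $\hat H$ is singular. Since $H\succeq I/L$, (6) holds with the stated probability for large $n$. ∎

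### A.5 Proof of Theorem 2

We analyze Algorithm 1 for large $n$. In Steps 1–5 we condition on a pair $(\tilde\beta,A)$ satisfying (6), and we let the batches draw on an unlimited supply of observations.

**Step 1: the scheme is valid.** We have $\|A\|\le2L$. Every $z_j$ lies within $2R$ of $\tilde\beta$, whatever the transcript. Hence all gradients are evaluated within $2sR$ of $\tilde\beta$, and so inside $\mathbb B_2$.

By D1 and Minkowski's inequality, for unit vectors $u$ and $\beta,\beta'\in\mathbb B_2$,

$$\|u^\top\nabla\ell(X;\beta)\|_{L^2}\le\sqrt L,\qquad \|u^\top\{\nabla\ell(X;\beta)-\nabla\ell(X;\beta')\}\|_{L^2}\le\sqrt L\,\|\beta-\beta'\|.\tag{13}$$

Since $\sum_lc_l=1$, these bounds make the first $s$ queries valid for a suitable $C_0=C_0(L,s)$.

For the last query, (6), (13) and D3 give

$$\|u^\top h_{s+1}(X)\|_{L^2}\le(u^\top\Sigma u)^{1/2}+CR.$$

As $\Sigma\succeq I/L$, it follows that $\mathbb Eh_{s+1}h_{s+1}^\top\preceq(1+\delta)\Sigma$. Also $3vI\preceq3\delta\Sigma/n$, and

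$$\frac1{1-10\delta}-3\delta\ \ge\ \frac1{1-5\delta}\ \ge\ \frac{1+\delta}{1-4\delta}.$$

Hence $\Gamma_{s+1}\succeq(1+\delta)\Sigma$, and the scheme is valid. By Lemma 1, it remains to bound the risk of $f$ under the Gaussian transcript.

**Step 2: the Gaussian transcript.** Put

$$\Phi(\beta)=\beta-A\nabla r(\beta),\qquad\Phi^\sharp(z)=z-A\,\mathbb E\psi(X;z),\qquad a^2=\frac{2C_0s}{\delta n}.$$

The noise covariances are fixed, so the transcript can be represented with independent noises. Let $\xi_1,\dots,\xi_s$ be standard complex Gaussian vectors, and let $G'\sim N(0,\Gamma_{s+1}/m_{s+1})$ be real. Then

$$z_j=\Pi\{\Phi^\sharp(z_{j-1})+a\xi_j\}\qquad(1\le j<s).$$

The point at which $F$ is evaluated is $Z+G'$, where

$$Z=\Phi^\sharp(z_{s-1})+Ra\,\xi_s.$$

**Step 3: a holomorphic approximation.** Let $Q$ be the Taylor polynomial of $\Phi$ at $\beta^*$ of degree $s-1$, extended to $\mathbb C^d$. Then $Q(\beta^*)=\beta^*$, and $\|Q'(\beta^*)\|=\|I-AH\|\le CR$. Complexifying a $k$-linear map increases its norm by at most a factor $2^k$. Thus D2 gives

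$$\|Q'(z)\|\le CR\qquad\text{when }\|z-\beta^*\|\le R.\tag{14}$$

For $\beta\in\mathbb B_2$, Taylor's theorem gives $\|\Phi(\beta)-Q(\beta)\|\le C\|\beta-\beta^*\|^s$. The definition of the weights $c_l$, with $s\ge2$, gives

$$\Phi^\sharp(z)=\sum_lc_l\,\Phi(\operatorname{Re}z+l\operatorname{Im}z),\qquad Q(z)=\sum_lc_l\,Q(\operatorname{Re}z+l\operatorname{Im}z).$$

Therefore

$$\|\Phi^\sharp(z)-Q(z)\|\le CR^s\qquad\text{when }\|z-\beta^*\|\le R.\tag{15}$$

Define a polynomial map $W$ of $\xi=(\xi_1,\dots,\xi_s)$ by

$$w_0=\beta^*,\qquad w_j=Q(w_{j-1})+a\xi_j\quad(1\le j<s),\qquad W(\xi)=Q(w_{s-1})+Ra\,\xi_s.$$

Then $W(0)=\beta^*$.

**Step 4: the hypotheses of Lemma 2.** Let $\mathcal O=\{\xi:a\|\xi_j\|<R/2\text{ for all }j\}$, and take $\xi\in\mathcal O$.

Both $z_0$ and $w_0$ are within $R$ of $\beta^*$. Suppose the same is true of $z_{j-1}$ and $w_{j-1}$. By (14) and (15), both $w_j$ and $\Phi^\sharp(z_{j-1})+a\xi_j$ are within $CR^2+R/2\le R$ of $\beta^*$. In particular, the latter point is within $2R$ of $\tilde\beta$, so $\Pi$ does not move it. By induction, all iterates stay within $R$ of $\beta^*$.

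It follows from (14) and (15) that

$$\|z_j-w_j\|\le CR\,\|z_{j-1}-w_{j-1}\|+CR^s,$$

and the same bound holds for $\|Z-W(\xi)\|$ at step $j=s$. Since $\|z_0-w_0\|\le R$,

$$\|Z-W(\xi)\|\le CR^s\qquad\text{on }\mathcal O.\tag{16}$$

For $j<s$, the Jacobian of $W$ with respect to $\xi_j$ is $a$ times a nonempty product of matrices bounded by (14). The Jacobian with respect to $\xi_s$ is $RaI$. Hence

$$\|W'\|^2\le CR^2/n\le v\qquad\text{on }\mathcal O.\tag{17}$$

Realize $\xi$ as $B_1$, for a complex Brownian motion $B$ independent of $G'$. Let $\mathcal E$ be the event that $B$ stays in $\mathcal O$ during $[0,1]$. Since $\mathbb E\exp(\|\xi_j\|^2/2)=2^d$, Doob's inequality and (5) give

$$\mathbb P(\mathcal E^c)\le s\,2^d\exp\{-R^2/(8a^2)\}\le\exp(-cn^{2\eta}).$$

**Step 5: the risk under the transcript.** The function $F-\tau$ is the transform (4) of $T-\tau$. Condition on $G'$, and apply Lemma 2 to $W+G'$ and $Z+G'$, using (16) and (17). The vector $\beta^*+G'+\sqrt{3v}\,G$ has the law of $S_{(1-\varepsilon)n}$. Therefore

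$$\mathbb E\{\|F(Z+G')-\tau\|^2\mathbf 1_{\mathcal E}\}\le\exp(CnR^{2s})\ \mathbb E\|T(S_{(1-\varepsilon)n})-\tau\|^2.$$

By (5), the exponential factor is at most $1+\varepsilon$. Taking real parts and projecting onto $\mathcal C$ cannot increase the distance to $\tau\in\mathcal C$. On $\mathcal E^c$ we use $\|f-\tau\|\le D$. Lemma 1 now yields

$$\mathbb E\|f_0-\tau\|^2\le(1+\varepsilon)\,\mathbb E\|T(S_{(1-\varepsilon)n})-\tau\|^2+D^2\exp(-cn^{2\eta}).$$

The final projection onto $\mathcal C$ preserves this bound.

**Step 6: the exceptional events.** The total batch size is Poisson with mean $(1-3\delta)n$, and at least $(1-2\delta)n$ observations are available. The data therefore run out with probability at most $e^{-\delta^2n/2}$. Condition (6) fails with probability at most $e^{-n^{\eta/2}}$. On either event the squared error is at most $D^2$. This proves (2) with $\gamma=\eta/3$. ∎

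### A.6 Proof of Corollary 1

For part 1, let $\mathcal C$ be the probability simplex, so that $D^2\le2$. Let $T=e_K$, the $K$-th standard basis vector. Then $\mathbb E\|T-e_{k^*}\|^2=2\mathbb P(K\ne k^*)$. Let $\hat K_n$ index a largest coordinate of $\hat T_n$. If $\hat K_n\ne k^*$, then $\|\hat T_n-e_{k^*}\|^2\ge1/2$. Markov's inequality and (2) give the claim.

Part 2 is (2) with $\mathcal C=[a,b]$.

For part 3, let $t_j=a+j\rho$ run through the grid points in $[a,b]$. Put $T_j=\mathbf 1\{|K-t_j|\le2\rho\}$. Apply Theorem 2 to each $T_j$ with $\mathcal C=[0,1]$, and let $\hat K_n$ be a grid point with the largest $\hat T_j$.

Choose $j^*$ with $|t_{j^*}-k^*|\le\rho$, and let $\mathcal F=\{j:|t_j-k^*|>3\rho\}$. At most five of the $T_j$ are nonzero, so

$$(T_{j^*}-1)^2+\sum_{j\in\mathcal F}T_j^2\le6\cdot\mathbf 1\{|K-k^*|>\rho\}.$$

If $|\hat K_n-k^*|>3\rho$, the same sum formed from the $\hat T_j$ is at least $1/2$. Sum (2) over these indices and apply Markov's inequality. ∎

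### A.7 Proof of Theorem 3

The risk is quadratic, so D2 holds for every $s$ if it holds for one. Gaussian rules may be projected onto $\mathcal C$ without increasing their risk. The upper bound is therefore Theorem 2.

For the lower bound, let $X\sim N(0,I)$ and $Y=\beta^{*\top}X+\zeta$, with independent $\zeta\sim N(0,1)$ and $\beta^*\in\Theta$. Here $H=V=I$. The two moments in D1 are at most $1+3\|\beta-\beta^*\|^2\le28$ and $3$. These laws thus belong to the class.

Given $S_m$ with $m=(1+\varepsilon)n$, draw an independent $n\times d$ standard Gaussian matrix $\mathbf X$. If $\|\mathbf X\|^2\le m$, set

$$\mathbf Y=\mathbf XS_m+(I-\mathbf X\mathbf X^\top/m)^{1/2}G,\qquad G\sim N(0,I_n).$$

Conditionally on $\mathbf X$, this vector has law $N(\mathbf X\beta^*,I)$. Otherwise set $\mathbf Y=0$.

We have $\mathbb P(\|\mathbf X\|>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). So the simulated data are within $e^{-cn}$ of a regression sample in total variation. Any $\mathcal C$-valued regression estimator therefore gives a randomized Gaussian rule whose risk is larger by at most $D^2e^{-cn}$. Averaging over the randomization does not increase squared error. ∎

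### A.8 Proof of Proposition 1

The $j$-th derivative of the loss in unit directions $u_1,\dots,u_j$ is

$$\partial_t^j\phi(\beta^\top X,Y)\prod_{i\le j}u_i^\top X.$$

For linear regression, $|\partial_t\phi|\le|y|+|t|$ and $\partial_t^2\phi=1$, and higher derivatives vanish. For logistic regression, each derivative of positive order is bounded. For Poisson and Gamma regressions, each is bounded by $(1+y)e^{|t|}$.

Hölder's inequality now gives D1 and the derivative bounds in D2, with constants free of $d$. For fixed $d$, replacing the linear forms by multiples of $\|X\|$ gives integrable envelopes. These justify differentiation under the expectation.

For strong convexity, write $\partial_t^2\phi(t,Y)=\lambda(t)Y^\circ$. Here $\lambda$ is positive and continuous, and $Y^\circ$ equals $Y$ for Gamma regression and $1$ otherwise. The Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\big[Y^\circ(u^\top X)^2\mathbf 1\{|\beta^\top X|>M\}\big]\le C_1/M$$

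for $\beta\in\mathbb B_2$, where $C_1$ depends only on $L_0$. With $M=2C_1L_0$,

$$u^\top\nabla^2r(\beta)u\ge\frac1{2L_0}\min_{|t|\le M}\lambda(t)>0.\qquad∎$$

### A.9 Proof of Proposition 2

Put $d'=d-1$, $a^2=1/(40n)$, $b=a\sqrt{d'}/2$ and $M=\lceil e^{d'/20}\rceil$. Draw $\theta_1,\dots,\theta_{2M}$ independently and uniformly from $\{0\}\times\{-a,a\}^{d'}$.

A given pair differs in fewer than $d'/4$ coordinates with probability at most $e^{-d'/8}$. By a union bound, all pairwise distances are at least $2b$ with probability tending to one.

Let $\Lambda_j$ be the likelihood ratio of $N(\theta_j,I)^{\otimes n}$ to $N(0,I)^{\otimes n}$, and let $\mathbb E_0$ denote expectation under the latter law. Then $\mathbb E_0\Lambda_j^2=e^{d'/40}$. Over the random choice of points, the differences $\Lambda_j-\Lambda_{M+j}$ are independent and centered. Hence

$$\mathbb E\,\mathbb E_0\Big\{\frac1M\sum_{j\le M}(\Lambda_j-\Lambda_{M+j})\Big\}^2\le\frac{2e^{d'/40}}M\to0.$$

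We can therefore fix points with pairwise distances at least $2b$ for which the uniform mixtures over $j\le M$ and over $j>M$ are at total variation distance $o(1)$.

Let $\chi$ be a fixed smooth function equal to one on $[0,1/4]$ and to zero on $[1,\infty)$. The derivatives of $p(u)=u_1\chi(\|u\|^2)$ are bounded independently of $d$. Choose $\kappa\in(0,1/2]$, depending only on $s$, so that the derivatives of $\kappa p$ of orders $1,\dots,s+1$ have norm at most $1/2$. Let $\sigma_j=1$ for $j\le M$ and $\sigma_j=-1$ otherwise. Define

$$\ell(x;\beta)=\tfrac12\|x-\beta\|^2+\kappa\,b^{s+1}\sum_{j=1}^{2M}\sigma_j\,p\Big(\frac{\beta-\theta_j}b\Big).$$

The summands are nonzero on disjoint open balls, and $b\to0$. So the derivatives of the second term, of orders $1,\dots,s+1$, have norm at most $1/2$.

Under $X\sim N(\theta_j,I)$, the risk is strongly convex and its gradient vanishes at

$$\beta^*=\theta_j-\sigma_j\kappa b^se_1.$$

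At this point $H=V=I$. On $\mathbb B_2$, the gradient of the loss has identity covariance and a mean of norm at most 4. Thus D1–D3 hold with $L=17$ and $\Sigma=I$.

Take $\mathbb T_1=\mathbb B_2\cap\{\beta_1\le0\}$ and $\mathbb T_2=\mathbb B_2$. Then $k^*=1$ exactly when $j\le M$, so the total variation bound proves part 2. Finally, $nb^{2s}\asymp n^{1-s(1-\alpha)}\to\infty$. The sign of the first coordinate of $S_{n/2}$ therefore identifies $k^*$ with error probability $o(1)$, which proves part 1. ∎

### A.10 Proof of Corollary 2

We use the following result of Cai and Low (2011). From one observation of $N(\theta,I_d)$, the minimax mean squared error for $\|\theta\|_1/d$ over $\theta\in\mathbb R^d$ is of order $1/\log d$ as $d\to\infty$. Their lower bound uses priors supported on a cube of side $O(\sqrt{\log d})$. For bounded $d\ge2$, the plug-in estimator gives the same upper bound up to a constant.

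Take $\Sigma=L^3I$ and $m=n/2$, and put $\lambda=L^3/m$. Rescaling gives a Gaussian rule for $\|\beta^*\|_1$ with mean squared error at most $Cd^2/(n\log d)$.

Next write $b=\|\beta^*\|$. The statistic $U=\|S_m\|^2-d\lambda$ has mean $b^2$ and variance $4b^2\lambda+2d\lambda^2\le C/n$. Combining it with the previous rule handles the Elastic-net.

For Ridge regression, use

$$\big(\sqrt{U_+}-b\big)^2\le\min\big\{|U-b^2|,\ (U-b^2)^2/b^2\big\}.$$

Take the first bound when $b^2\le\sqrt d\,\lambda$, and the second otherwise. The mean squared error is at most $6\sqrt d\,\lambda$.

Clip these rules to $[0,\sqrt d]$ and apply part 2 of Corollary 1 with $\varepsilon=1/2$. The remainder $de^{-n^\gamma}$ is negligible.

For the lower bound, $d\log d=o(n)$, so the rescaled cube of Cai and Low lies in $\mathbb B_1$. Hence $\mathcal G_{3n/2}\ge cd^2/(n\log d)$ for large $d$, and Theorem 3 completes the proof. ∎

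## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Transactions on Automatic Control*, 19.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics*, 46.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

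Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Hajek, B. (1985). Mean stochastic comparison of diffusions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 68.

Ibragimov, I. A., Nemirovskii, A. S. and Khas'minskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 31.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Annals of Statistics*, 50.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57.

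Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. *Conference on Learning Theory*.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

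Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nguyen, H. D. (2023). PanIC: consistent information criteria for general model selection problems. Preprint.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics*, 6.

*Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates* (2026). arXiv:2612.26386.

Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. *Journal of Econometrics*, 71.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18.

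Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Zhang, Q. and Nguyen, H. D. (2024). Consistent information criteria for regularized regression and loss-based learning problems. arXiv:2404.17181.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. Preprint.
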